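\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,lmodern}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\vth}{\vartheta}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\G}{\mathrm G}

\title[Large deviations of high-dimensional SGD]{Universality and localization in the large deviations of high-dimensional stochastic gradient descent}
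\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study online stochastic gradient descent with step-size $c/d$, for losses that depend on finitely many projections of $d$-dimensional data drawn from a mixture of sub-Gaussian product measures. The ODE limit of the summary statistics is known to be the Gaussian one when the weights start delocalized. We ask what remains of this universality on the exponential scale. We prove a sample path large deviation principle, from arbitrary initializations, in which individual coordinates of the weights may spontaneously become macroscopic. For delocalized initializations, the rate function never exceeds the Gaussian one, and it equals the Gaussian one below a positive threshold. Near a stable fixed point, the Gaussian description remains accurate to a small tolerance for $\exp((V+o(1))d/c)$ steps, where $V$ does not depend on the data distribution. On the other hand, localization makes the large deviations of every non-Gaussian distribution non-universal for some loss. It can also reverse the role of the learning rate. For Rademacher data, at any non-degenerate local minimum whose component orthogonal to the ground truth has full rank, the Gaussian description is accurate for $\exp(\Theta(cd))$ steps, against $\exp(\Omega(d/c))$ steps for Gaussian data.
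\end{abstract}

\maketitle

\section{Introduction}

In fixed dimension, the small step-size theory of stochastic gradient descent (SGD) has three layers. The iterates follow the gradient flow of the population loss, they fluctuate about it like a diffusion, and they leave it with probabilities given by a large deviation principle \cite{DK,DE}. The third layer governs the long run. It shows that SGD with step-size $\delta$ stays at a local minimum for about $e^{V/\delta}$ steps, and it determines which minima are preferred \cite{FW,AIMM}. The barrier $V$ depends on the whole data distribution.

In high dimensions, the natural step-size is $\delta\asymp 1/d$. If the data is Gaussian and the loss depends on a bounded number of projections of it, then finitely many summary statistics converge to the solution of an ordinary differential equation (ODE) \cite{SS,G19,BGJ}. Goldt et al.\ \cite{G22} conjectured that for much more general data, the projections onto the trained weights remain Gaussian, so that Gaussian predictions continue to apply. Gheissari and Jagannath \cite{GJ} proved this for mixtures of product measures. They showed that weights which start spread out over the coordinates stay so for $\eps d\log d$ steps, and deduced that the ODE limit is universal. They also found that the fluctuations about it are not universal, and that the ODE fails for localized initializations.

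This paper is about the third layer. Delocalization cannot be expected to persist there. Biasing one coordinate of the data for order $d$ steps has probability $e^{-\Theta(d)}$, and makes the corresponding weight macroscopic. That is the same order of probability as any deviation of the summary statistics. Rare events and escape times are therefore decided by a competition between delocalized strategies, which see two moments of the data, and localized strategies, which see its whole law. The summary statistics no longer form a closed system, and it is not clear that any Gaussian prediction survives.

\subsubsection*{Our contributions}
We consider losses with bounded Lipschitz gradients and mixtures of sub-Gaussian product measures.
\begin{itemize}
\item (Large deviations) Theorem~\ref{thm:ldp} is a full large deviation principle for the summary statistics together with the localized part of the weights. It allows any initialization. In particular, it identifies the scaling limit for localized initializations.
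\item (Universal phase) Theorem~\ref{thm:univ} shows that every deviation is at least as likely as for Gaussian data, and that below a positive threshold the two rate functions coincide \emph{exactly}. Theorem~\ref{thm:life} shows that near a stable fixed point, Gaussian equivalence lasts for exponentially many steps, with a universal exponent.
\item (Localized phase) Theorem~\ref{thm:rigid} shows that no non-Gaussian law has the Gaussian rate function for all losses. Theorem~\ref{thm:reverse} finds the order of the barrier to localization at local minima. For Gaussian data, lowering the learning rate makes a minimum more stable. For Rademacher data, it can make the same minimum less stable.
\end{itemize}
Thus universality is not monotone in the size of the deviation. It holds for the typical path, fails at scale $d^{-1/2}$ by \cite{GJ}, returns for small macroscopic deviations, and can fail again for larger ones.

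\subsection{Setting}
We use the projective models of \cite{GJ}, in slightly different coordinates. For a matrix $a$ with rows $a_i$, write $\|a\|$ for the Frobenius norm and $\|a\|_\infty=\sup_i|a_i|$. The ground truth vectors are the columns of $\mu\in\R^{d\times k}$, where $\mu^\top\mu=I$ and $\|\mu\|_\infty\to0$. A sample consists of a label $J$, with a fixed law on a finite set, and a feature vector
\[
X=\mu b_J+Y .
\]
Here the $b_j\in\R^k$ are fixed, and $Y$ is independent of $J$ with i.i.d.\ coordinates of law $\nu$. The parameter is $\Theta=(\theta,w)\in\R^{d\times r}\times\R^{k'}$. Given i.i.d.\ samples, online SGD is
\[
\Theta_\ell=\Theta_{\ell-1}-\delta\nabla L(\Theta_{\ell-1};X^\ell,J^\ell),\qquad L(\Theta;X,J)=\psi(\theta^\top X,\mu^\top X,w;J)+\Lambda\|\theta\|^2,
\]
with $\delta=c/d$. The numbers $c>0$, $\Lambda\ge0$, $r\ge1$ and $k,k'\ge0$ do not depend on $d$. Let $g$ and $g_w$ be the gradients of $\psi$ in its first and third arguments. The following is in force throughout.

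\begin{assumption}\label{ass}
The law $\nu$ is sub-Gaussian with mean zero and variance one. The maps $g,g_w$ are bounded and Lipschitz on $\{|w|\le K\}$ for every $K$, and $|g_w|\le C(1+|w|)$.
\end{assumption}

Write $\theta=\mu m+\vth$ with $m=\mu^\top\theta$, and let $R=\vth^\top\vth$. The \emph{summary statistics} are $u=(R,m,w)$. If $\eta=\mu^\top Y$ and $\xi=\vth^\top Y$, then $\mu^\top X=b_J+\eta$ and $\theta^\top X=m^\top(b_J+\eta)+\xi$. So $g$ and $g_w$ are functions of $(u;J,\eta,\xi)$, and to leading order one step changes $u$ by $\delta F$, where
\[
F(u;J,\eta,\xi)=\big(c\,gg^\top-\xi g^\top-g\xi^\top-4\Lambda R,\;\; -(b_J+\eta)g^\top-2\Lambda m,\;\; -g_w\big).
\]
The \emph{Gaussian ODE} is $\dot u=h(u)$, where $h(u)=\E F(u;J,\eta,R^{1/2}Z)$ for independent standard Gaussian vectors $\eta$ and $Z$.

\subsection{The large deviation principle}
To close the dynamics, we also record the large rows of $\vth$.

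\begin{defn}
A \emph{state} is a pair $x=(u,a)$, where $a$ is a matrix with rows $a_1,a_2,\ldots\in\R^r$ and $\Sigma:=R-a^\top a\succeq0$. Let
\[
\dist(x,x')=|u-u'|+\inf_\pi\|a-\pi a'\|_\infty,
\]
with the infimum over permutations of the rows. Identifying states at distance zero gives a metric space $\cX$. The state of a parameter is $x(\Theta)=(u,\vth)$, with $\vth$ padded by zero rows.
\end{defn}

The $i$th longest row of $a$ has length at most $(\tr R/i)^{1/2}$, so the sets $\{|u|\le K\}$ are compact in $\cX$. In a limit, the many short rows disappear from $a$, and their mass is recorded in $\Sigma$.

Let $P$ be the law of $\omega=(J,\eta,Y,Z)$, where the four components are independent, $\eta\sim\mathcal N(0,I_k)$, $Z\sim\mathcal N(0,I_r)$ and $Y\sim\nu^{\otimes\mathbb N}$. In the state $x$, the role of $\vth^\top Y$ is played by
\[
\xi_x=a^\top Y+\Sigma^{1/2}Z .
\]

\begin{defn}
A \emph{control} is a measurable family $(\gamma_t)_{t\le T}$ of laws for $\omega$ whose relative entropies $H_t=H(\gamma_t|P)$ are integrable. Its \emph{cost} is $\int_0^TH_t\,dt$. A \emph{controlled path} is a path of states $x_t$, together with a control, that solves in integrated form
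\begin{equation}\label{eq:controlled}
\dot u=\E_{\gamma_t}F(u;J,\eta,\xi_x),\qquad \dot a_i=-\E_{\gamma_t}\big[Y_i\,g(u;J,\eta,\xi_x)\big]-2\Lambda a_i\quad(i\ge1).
\end{equation}
The path is \emph{free} if $\gamma_t=P$ for all $t$.
\end{defn}

We take $\Theta_0$ deterministic, with $x(\Theta_0)\to x_0=(u_0,a_0)$ in $\cX$. Every bounded sequence of initializations satisfies this along a subsequence. For a random initialization independent of the data, the results apply conditionally. Put $x^d_t=(u^d_t,a^d_t)=x(\Theta_{\lfloor t/\delta\rfloor})$.

\begin{thm}[Large deviation principle]\label{thm:ldp}
For every $T$, the paths $(x^d_t)_{t\le T}$ satisfy a large deviation principle in the uniform metric, with speed $1/\delta=d/c$ and good rate function
\[
\cJ(x)=\min\Big\{\int_0^TH_t\,dt:\ \text{controlled paths from $x_0$ that equal $x$ in $\cX$}\Big\},
\]
where $\min\emptyset=\infty$. The only zero of $\cJ$ is the free path from $x_0$, which exists and is unique.
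\end{thm}

The free path is therefore the scaling limit of SGD from any initialization. It solves the Gaussian ODE when $a_0=0$, that is, when $\|\theta_0\|_\infty\to0$. We call such initializations \emph{delocalized}.

\subsection{Universality on the exponential scale}
By the contraction principle, $u^d$ satisfies a large deviation principle. Its rate $I_\nu(u)$ is the least cost of a controlled path from $x_0$ with summary statistics $u$. Let $I_\G(u)$ be the least cost of a controlled path with statistics $u$ and $a\equiv0$. Such a path gains nothing by changing the law of $Y$, so $I_\G$ does not depend on $\nu$.

\begin{thm}[Universal rate function]\label{thm:univ}
Fix $T$, and let the initialization be delocalized with $R_0\succ0$.
\begin{enumerate}
\item[(a)] $I_\nu\le I_\G$, with equality if $\nu$ is Gaussian.
\item[(b)] There is $\iota>0$ such that $I_\nu(u)=I_\G(u)$ for every path $u$ with $I_\nu(u)<\iota$.
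\item[(c)] If $\cF$ is a closed set of paths with $\liminf_d\delta\log\bP(u^d\in\cF)>-\inf_\cF I_\G$, then for some $\eps>0$,
\[
\bP\Big(\max_{\ell\le T/\delta}\|\vth_\ell\|_\infty>\eps\;\Big|\;u^d\in\cF\Big)\to1 .
\]
\end{enumerate}
\end{thm}

Next we ask for how long the Gaussian description is valid. As in \cite{GJ}, we compare laws using test functions that are bounded by one together with their first three derivatives. Let $\Delta(\Theta)$ be the resulting distance from the law of $(\mu^\top Y,\vth^\top Y)$ to the centered Gaussian law with the same covariance. Let $\bar u_t$ solve the Gaussian ODE from $u_0$, and set
\[
\err_\ell=|u(\Theta_\ell)-\bar u_{\ell\delta}|\vee\Delta(\Theta_\ell),\qquad \tau_\rho=\min\{\ell:\err_\ell\ge\rho\}.
\]
Thus $\tau_\rho$ is the first step at which either the ODE or Gaussian equivalence is off by $\rho$.

\begin{thm}[Universal lifetime]\label{thm:life}
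Let the initialization be delocalized. Suppose that $\bar u_t$ converges to an asymptotically stable zero $u_*$ of $h$, and that $F(u_*;J,\eta,R_*^{1/2}Z)$ has non-degenerate covariance. Let $V_\G(\rho)$ be the infimal cost of a controlled path with $a\equiv0$, of any duration, from $u_*$ to $\{|u-u_*|\ge\rho\}$. Then there is $\rho_0>0$ such that for all $0<\rho<\rho_0$,
\[
\delta\log\tau_\rho\to V_\G(\rho)>0\qquad\text{in probability.}
\]
The function $V_\G$ does not depend on $\nu$.
\end{thm}

\subsubsection{Proof outline}
Theorem~\ref{thm:ldp} is proved by the weak convergence method of Dupuis and Ellis \cite{DE}. Two features of the problem need new arguments. First, the rows that become large are not known in advance. We show that under any change of measure with entropy $O(d)$, the suprema in time of the rows are square summable. We can then fix the $\sqrt d$ largest rows at a subexponential price. Second, \eqref{eq:controlled} is not Lipschitz where $\Sigma$ is singular. We obtain stability by completing a square with the term $c\,gg^\top$ and using a trace inequality.

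The main step toward universality is Proposition~\ref{prop:key}. A control spends part of its entropy on changing the law of $(J,\eta,\xi_x)$, which moves $u$. We show that the remainder must pay for any growth of the localized mass $\Psi=\tr(R^{-1}a^\top a)$, at the fixed price $c/4$. In return, localization lowers the rate at which entropy is spent on $u$ by at most $C\Psi(H+\sqrt\Psi)$. Along cheap paths, the price exceeds the return.

\subsubsection{Relation to earlier work}
For Gaussian data, $u^d$ is itself a Markov chain in a fixed dimension, and $I_\G$ is an action of the classical kind \cite{DK,DE}. Our subject is the non-Gaussian case. Large deviations of SGD in other regimes are studied in \cite{AIMM,HW,GeH}.

Theorem~\ref{thm:univ} has a static counterpart for the top eigenvalue of a sub-Gaussian Wigner matrix \cite{GH,AGH,CDG}. There too the rate function is at most the Gaussian one, agrees with it for small deviations, and departs from it only through localization. Those works use spherical integrals, which play no role here. They find that laws with $\E e^{sY_1}\le e^{s^2/2}$, such as the Rademacher law, are universal for all deviations. Theorem~\ref{thm:rigid} shows that SGD has no such class. The space $\cX$ is a compactification in the spirit of \cite{MV}, and variables of the form $\xi_x$ appear in the large deviations of random projections of the cube \cite{JKP}.

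\subsection{Examples}
Assumption~\ref{ass} holds for multi-class logistic regression on mixtures. It also holds for two-layer networks of fixed width whose activation is bounded along with its first two derivatives. These may be trained with the cross-entropy loss, or with the square loss against a bounded Lipschitz multi-index target.

The assumption is stronger than that of \cite{GJ} as regards growth and moments, and it excludes phase retrieval. Some restriction is needed for a result of this form. If $g$ grows linearly, then a single sample with $|\xi|\asymp\sqrt d$ changes $R$ by order one.

\subsection{Non-universal large deviations}
The threshold in Theorem~\ref{thm:univ}(b) cannot be removed for any non-Gaussian law, however many Gaussian moments it has.

\begin{thm}\label{thm:rigid}
Let $\nu$ be non-Gaussian and $c>0$. There is a loss with $r=1$ and $k=k'=0$, and a constant $C$, such that for delocalized initializations with $R_0=1$, the constant path $R\equiv1$ on $[0,T]$ has $I_\nu\le C$ and $I_\G\ge T/C$ for every $T$.
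\end{thm}

Theorem~\ref{thm:life} fixes $c$ and then takes the tolerance $\rho$ small. Our last result takes the limits in the other order. Let
\[
W(u)=\E\,\psi\big(m^\top(b_J+\eta)+R^{1/2}Z,\;b_J+\eta,\;w;\,J\big)+\Lambda(\tr R+\|m\|^2)
\]
be the Gaussian population loss. Let $u^\circ$ be a local minimum of $W$ with positive definite Hessian and $R^\circ\succ0$. For non-Gaussian $\nu$, let $\kappa_q$ be its first non-zero cumulant of order $q\ge3$. We assume that
\begin{equation}\label{eq:sign}
U(v):=-\frac{\kappa_q}{q!}\,\E\big[(v\cdot\nabla_1)^q\psi\big]>0\qquad\text{for some }v\in\R^r,
\end{equation}
where the expectation is the Gaussian one at $u^\circ$. For odd $q$, this says only that $U\not\equiv0$. If $\kappa_3=0$ and $\kappa_4<0$, as for Rademacher or uniform data, then \eqref{eq:sign} holds for \emph{every} loss and every such minimum. Indeed, the second derivative of $W$ in the direction $vv^\top$ of $R$ is $\frac14\E[(v\cdot\nabla_1)^4\psi]$, which is therefore positive.

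Let $N_{\eps,\rho}=\#\{\ell<\tau_\rho:\err_\ell\le\eps\}$ be the number of steps at which the Gaussian description is accurate to within $\eps$, before it first fails by $\rho$.

\begin{thm}[Spontaneous localization]\label{thm:reverse}
Suppose that $\psi$ is smooth, and that each of its derivatives of positive order is bounded on every set $\{|w|\le K\}$. Assume \eqref{eq:sign}, and let the initialization be delocalized with $u_0=u^\circ$. For every sufficiently small $\rho$, there are $C,c_0>0$ with the following property. If $c<c_0$, and $T$ is large and $\eps$ small in terms of $c$, then
\begin{enumerate}
\item[(a)] $\exp\big(-Cc^{2/(q-2)}d\big)\le\bP(\tau_\rho\le T/\delta)\le\exp\big(-c^{2/(q-2)}d/C\big)$ for all large $d$;
\item[(b)] $c^{2/(q-2)}d/C\le\log N_{\eps,\rho}\le Cc^{2/(q-2)}d$ with probability tending to one.
\end{enumerate}
For the same loss with Gaussian data, $\bP(\tau_\rho\le T/\delta)\le\exp(-d/(Cc))$ for large $d$, and $\log N_{\eps,\rho}\ge d/(Cc)$ with probability tending to one.
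\end{thm}

We count accurate steps in (b) because we do not rule out that SGD lingers at a weakly localized state before $\tau_\rho$. A simple model covered by both Theorems~\ref{thm:life} and~\ref{thm:reverse} is $L=-\log\cosh(\theta\cdot X)+\Lambda|\theta|^2$, with $0<\Lambda<1/2$, Rademacher $X$ and small $c$.

The mechanism is as follows. In parameter space, $u^\circ$ is a manifold of minimizers of the Gaussian loss. Along it, a row of length $s$ is pushed outward by a force of order $s^{q-1}$, while the noise of SGD pulls it back with a force of order only $cs$. The same balance was found by Rattray \cite{Rat} for online independent component analysis with a planted non-Gaussian direction; see also \cite{WL}. Here every coordinate is such a direction, and the loss need not be designed to look for one.

\section{Controlled paths}\label{sec:paths}

This section establishes compactness and stability for \eqref{eq:controlled}. Throughout, $C$ and $\lambda$ are large and small positive constants that may change from line to line. In the limiting system, $\E$ is expectation under $P$. On bounded time intervals, $w$ is bounded deterministically by Gronwall's inequality, so we may treat $g$ and $g_w$ as bounded and Lipschitz.

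\subsection{Entropy bounds}
We use the chain rule, the data processing inequality and the joint lower semicontinuity of relative entropy. We also use the Donsker--Varadhan formula $H(\gamma|P)=\sup_\varphi\{\E_\gamma\varphi-\log\E e^\varphi\}$, where the supremum may be taken over bounded or over $\gamma$-integrable $\varphi$. See \cite{DE} for all of these.

Call $\zeta$ \emph{$K$-sub-Gaussian} if $\E e^{\zeta^2/K^2}\le2$. With $H=H(\gamma|P)$, the choices $\varphi=\zeta^2/K^2$ and $\varphi=s\zeta$ give
\begin{equation}\label{eq:ent}
\E_\gamma\zeta^2\le K^2(1+H),\qquad |\E_\gamma\zeta-\E\zeta|\le CK\sqrt H .
\end{equation}
For $y\in\ell^2$, the variable $y\cdot Y$ is $C|y|$-sub-Gaussian. By duality, every $\R^r$-valued $G$ therefore satisfies
\begin{equation}\label{eq:bessel}
\|\E_\gamma[YG^\top]\|^2\le C(1+H)\,\E_\gamma|G|^2 .
\end{equation}

Given a control and an initial state, an \emph{$\eps$-solution} is a bounded measurable path of states that satisfies the integrated form of \eqref{eq:controlled} with errors at most $\eps$ at all times. The error in $a$ is measured in $\|\cdot\|$. By \eqref{eq:ent}, $|\E_\gamma F|\le C(1+|u|+H)$. So every $1$-solution has $\sup_t|u_t|\le C$, where $C$ depends on the control only through a bound on its cost. For controlled paths, \eqref{eq:ent} and \eqref{eq:bessel} then give
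\begin{equation}\label{eq:apriori}
|\dot u|+\|\dot a\|\le C\sqrt{1+H_t},\qquad \|a\|_*^2:=\sum_i\sup_{t\le T}|a_i(t)|^2\le2\|a_0\|^2+2T\int_0^T\|\dot a\|^2\,dt\le C .
\end{equation}

\subsection{Compactness}
Let $P_x$ be the law of $(J,\eta,Y,\xi_x)$. For a parameter $\Theta$, let $P_\Theta$ be the law of $(J,\mu^\top Y,Y,\vth^\top Y)$, with $Y$ extended to an infinite i.i.d.\ sequence.

\begin{lem}\label{lem:clt}
If $u^n\to u$ and $\|a^n-a\|_\infty\to0$, then $P_{x^n}\to P_x$ weakly. If moreover $x^n=x(\Theta^n)$ in dimensions tending to infinity, then $P_{\Theta^n}\to P_x$ weakly.
\end{lem}

\begin{proof}
Let $\chi$ be the characteristic function of $\nu$. Fix $s\in\R^k$, $t\in\R^r$ and a finitely supported $y$. Then $s\cdot\eta+t\cdot\xi+y\cdot Y$ is the sum of $\sum_iz_iY_i$ and an independent centered Gaussian variable. Here $z_i=y_i+t\cdot a^n_i$, with an extra term $s\cdot\mu_i$ in the second case. If $\sigma^2$ is the total variance, the characteristic function at $1$ equals $e^{-\sigma^2/2}\prod_i\chi(z_i)e^{z_i^2/2}$. In both cases
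\[
\sigma^2\to|s|^2+t^\top Rt+|y|^2+2\sum_iy_i\,t\cdot a_i .
\]
The sequence $z$ is bounded in $\ell^2$ and converges in $\ell^\infty$, hence in $\ell^3$. The product converges because $\chi(z)e^{z^2/2}=1+O(|z|^3)$.
\end{proof}

\begin{lem}\label{lem:compact}
Let $x^n$ be measurable paths of states on $[0,T]$ with $u^n$ uniformly bounded. Let $P^n_t$ be $P_{x^n_t}$, or else $P_{\Theta^n_t}$ where $x^n_t=x(\Theta^n_t)$ in dimensions tending to infinity. Let $\gamma^n_t$ be laws for $(J,\eta,Y,\xi)$. Suppose that
\begin{enumerate}
\item[(i)] $\limsup_n\int_0^TH(\gamma^n_t|P^n_t)\,dt\le v<\infty$;
\item[(ii)] the integrated equations \eqref{eq:controlled} for $u$ and for each fixed row, with $\gamma^n_t$ and $\xi$ in place of $\gamma_t$ and $\xi_x$, hold with errors tending to zero uniformly in $t$;
\item[(iii)] $\sup_t|a^n_i(t)|\le C(i\wedge K_n)^{-1/2}$ for all $i$, where $K_n\to\infty$.
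\end{enumerate}
Then a subsequence converges uniformly to a controlled path of cost at most $v$.
\end{lem}

\begin{proof}
By \eqref{eq:ent}, the drifts of $u^n$ and of each row are bounded in $L^2(dt)$. By Arzel\`a--Ascoli, $u^n$ and every row converge uniformly along a subsequence. By (iii), $\sup_t\|a^n_t-a_t\|_\infty\to0$. By Fatou's lemma, each limit $x_t$ is a state.

Lemma~\ref{lem:clt} shows that $dt\,P^n_t\to dt\,P_{x_t}$ weakly. By (i), the measures $dt\,\gamma^n_t$ are then tight, and a further subsequence converges to some $dt\,\tilde\gamma_t$ with $\int H(\tilde\gamma_t|P_{x_t})\,dt\le v$. The integrands in \eqref{eq:controlled} are continuous and grow at most linearly in $(\eta,\xi,Y_i)$. These variables have bounded second moments under $dt\,\gamma^n_t$, so the equations pass to the limit.

Finally, let $\gamma_t$ have density $(d\tilde\gamma_t/dP_{x_t})(J,\eta,Y,\xi_{x_t})$ with respect to $P$. This control has the same cost and produces the same drifts.
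\end{proof}

\begin{cor}\label{cor:compact}
The controlled paths on $[0,T]$ with $|u_0|\le K$ and cost at most $v$ form a compact subset of $C([0,T];\cX)$.
\end{cor}

\begin{proof}
Given a sequence of such paths, permute the rows of the $n$th path, along with the $Y_i$, so that the $n$ rows with the largest suprema come first, in decreasing order. Then (iii) follows from \eqref{eq:apriori}. Apply Lemma~\ref{lem:compact} to the laws of $(J,\eta,Y,\xi_x)$ under the controls.
\end{proof}

\subsection{Stability}
For positive semidefinite matrices, put $D(\Sigma,\Sigma')=\|\Sigma^{1/2}-\Sigma'^{1/2}\|^2$, which is at most $C\|\Sigma-\Sigma'\|$. By Lieb's theorem \cite{Lieb}, $\tr(\Sigma^{1/2}\Sigma'^{1/2})$ is jointly concave. So $D$ is jointly convex and homogeneous of degree one, and hence subadditive. We also use the Araki--Yamagami inequality \cite{AY}, which states that $D(M^\top M,M'^\top M')\le2\|M-M'\|^2$.

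\begin{lem}\label{lem:stable}
Let $x$ be a controlled path, and let $x'$ be an $\eps$-solution for the same control and initial state, with $\eps\le1$. Then
\[
\sup_t\big(|u_t-u'_t|+\|a_t-a'_t\|\big)\le C\sqrt\eps\qquad\text{and}\qquad\Sigma_t\succeq\Sigma_0/C .
\]
The constant depends on the control only through a bound on its cost.
\end{lem}

\begin{proof}
Let $S=\Sigma^{1/2}$. From \eqref{eq:controlled},
\[
\dot\Sigma=\E_{\gamma_t}[c\,gg^\top-SZg^\top-gZ^\top S]-4\Lambda\Sigma=\E_{\gamma_t}[M^\top M]-\varrho_t\Sigma,
\]
where
\[
M=c^{-1/2}\begin{pmatrix}(cg-SZ)^\top\\ (|Z|^2I-ZZ^\top)^{1/2}S\end{pmatrix},\qquad \varrho_t=4\Lambda+c^{-1}\E_{\gamma_t}|Z|^2\le C(1+H_t).
\]
Hence
\[
\Sigma_t=e^{-\int_0^t\varrho}\,\Sigma_0+\int_0^te^{-\int_s^t\varrho}\,\E_{\gamma_s}[M^\top M]\,ds,
\]
which gives the second claim. The same formula holds for $x'$, with the same $\varrho$ and with an error at most $C\eps$. The three properties of $D$ give
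\[
\|S_t-S'_t\|^2\le C\eps+4\int_0^t\E_{\gamma_s}\|M-M'\|^2\,ds .
\]
Let $e_t=\|m_t-m'_t\|^2+|w_t-w'_t|^2+\|a_t-a'_t\|^2+\|S_t-S'_t\|^2$. By the Lipschitz assumption and \eqref{eq:ent},
\[
\E_{\gamma_t}\big[|g-g'|^2+|g_w-g'_w|^2+\|M-M'\|^2\big]\le C(1+H_t)e_t .
\]
By \eqref{eq:ent} and \eqref{eq:bessel}, the drifts of $m,w,a$ along the two paths then differ by at most $C(1+H_t)\sqrt{e_t}$. Cauchy--Schwarz in time yields $e_t\le C\eps+C\int_0^t(1+H_s)e_s\,ds$. Gronwall's inequality concludes the proof.
\end{proof}

\section{Proof of the large deviation principle}\label{sec:ldp}

\subsection{SGD under a change of measure}
Let $\bP$ be the law of the first $\lceil T/\delta\rceil$ samples, and let $\bQ$ be another law for them. Write $\gamma^\ell$ for the conditional law of the $\ell$th sample under $\bQ$ given the earlier ones, and $H^\ell$ for its entropy relative to the law of a sample. By the chain rule, $H(\bQ|\bP)=\E_\bQ\sum_\ell H^\ell$.

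\begin{lem}\label{lem:tilted}
Suppose that $\delta H(\bQ|\bP)$ is bounded. Then $\E_\bQ[\|a^d\|_*^2+\sup_t|u^d_t|]$ is bounded. Moreover, $x^d$ satisfies the integrated equations \eqref{eq:controlled} for $u$ and for each fixed row, with errors tending to zero in $\bQ$-probability uniformly in $t$. Here the expectations at time $t$ are taken under $\gamma^{\lfloor t/\delta\rfloor+1}$, with $\eta=\mu^\top Y$ and $\xi=\vth^\top Y$.
\end{lem}

\begin{proof}
Let $\tilde Y=Y-\mu\eta$. One step maps $\vth$ to $(1-2\Lambda\delta)\vth-\delta\tilde Yg^\top$. It changes $u$ by
\begin{equation}\label{eq:step}
\delta F+O\Big(\delta^2\big(\big||Y|^2-d\big|+|\eta|^2+|\xi|+|u|\big)\Big).
\end{equation}
By Bernstein's inequality, $d^{-1/2}||Y|^2-d|$ has a bounded exponential moment. Hence
\begin{equation}\label{eq:shell}
\E_{\gamma^\ell}\big||Y|^2-d\big|\le C\sqrt d\,(1+H^\ell).
\end{equation}

Summation by parts gives $\sup_\ell|\vth_i(\ell)|\le|\vth_i(0)|+2\sup_\ell|\delta\sum_{j\le\ell}\tilde Y^j_ig^j|$. Split the last sum into its predictable and martingale parts. By Cauchy--Schwarz and \eqref{eq:bessel}, the predictable parts contribute at most $C\delta\sum_\ell(1+H^\ell)$ to $\|a^d\|_*^2$. By Doob's inequality and \eqref{eq:shell}, the martingale parts contribute at most $C\delta^2\sum_\ell\E_\bQ|Y^\ell|^2\le C$ in expectation. Also $\tr R\le\|a^d\|_*^2$ and $\|m\|\le C+C\delta\sum_\ell|\eta^\ell|$. This proves the first claim.

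By \eqref{eq:ent} and \eqref{eq:shell}, the error terms in \eqref{eq:step} sum to $O(d^{-1/2})$ in $L^1(\bQ)$. Replacing $\tilde Y_i$ by $Y_i$ changes the $i$th row by at most $C\|\mu\|_\infty\delta\sum_\ell|\eta^\ell|$. The martingale parts of $\delta\sum F$ and of $\delta\sum Y_ig$ have predictable quadratic variation at most $C\delta^2(1+\sup_t|u^d_t|)\sum_\ell(1+H^\ell)$. This tends to zero in probability, and so do the suprema of these martingales by Lenglart's inequality.
\end{proof}

\subsection{The upper and lower bounds}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:ldp}}}]
By Corollary~\ref{cor:compact}, $\cJ$ is a good rate function and the minimum defining it is attained.

\medskip\noindent\emph{Upper bound.}
Let $\cF$ be closed, and suppose that $-\delta\log\bP(x^d\in\cF)\to v<\infty$ along a subsequence. Let $K_d=\lfloor\sqrt d\rfloor$. Rank the rows by $\sup_t|a^d_i(t)|$, and partition $\{x^d\in\cF\}$ according to the ordered list of the top $K_d$ rows. There are at most $d^{K_d}=e^{o(d)}$ cells. Let $\bQ$ be $\bP$ conditioned on the most likely cell, so that $\delta H(\bQ|\bP)\to v$. Relabel the coordinates so that the list is $1,\ldots,K_d$. Then $\bQ$-almost surely,
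\[
\sup_t|a^d_i(t)|\le\|a^d\|_*\,(i\wedge K_d)^{-1/2}\qquad\text{for all }i.
\]

Fix $\eps>0$. By Markov's inequality, $\bQ(\delta\sum_\ell H^\ell\le v+\eps)$ is bounded away from zero. By Lemma~\ref{lem:tilted}, we can choose one outcome in this event for each $d$, so that $\|a^d\|_*$ and $\sup_t|u^d_t|$ stay bounded and the errors in all the equations tend to zero. Lemma~\ref{lem:compact} applies to these outcomes. It gives a controlled path from $x_0$ that lies in $\cF$ and has cost at most $v+\eps$. Thus $\inf_\cF\cJ\le v$.

\medskip\noindent\emph{Lower bound.}
Let $x$ be a controlled path from $x_0$, with control $\gamma$ and cost $v$. Relabel the coordinates so that $\|\vth_0-a_0\|_\infty\to0$. Let $\mathcal O$ be a neighborhood of $x$. For every small $\eps>0$, we construct $\bQ$ with
\begin{equation}\label{eq:goal}
\bQ(x^d\in\mathcal O)\to1,\qquad\limsup_d\delta H(\bQ|\bP)\le v+2\eps .
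\end{equation}
This suffices, since $\log\bP(E)\ge-(H(\bQ|\bP)+\log2)/\bQ(E)$ for every event $E$.

\smallskip\noindent\emph{Step 1: a regular control.}
There are probability densities $f_t$ with respect to $P$ such that
\begin{equation}\label{eq:f}
\int_0^T\E[f_t\log f_t]\,dt\le v+\eps,\qquad\int_0^T\E\Big|f_t-\frac{d\gamma_t}{dP}\Big|\,dt\le\eps,
\end{equation}
and such that $f$ is piecewise constant in $t$, bounded above and away from zero, and a Lipschitz function of $(J,\eta,Y_1,\ldots,Y_{K_0},Z)$ for some $K_0$. To see this, first replace $f=d\gamma_t/dP$ by $f\wedge n+1-\E[f\wedge n]$. This is at most $f+1$, so dominated convergence applies as $n\to\infty$. Then approximate in $L^1$ by uniformly bounded functions of the stated form, mix with the constant $1$, and normalize. The entropies converge by bounded convergence.

Below, $C_f$ denotes constants that may depend on $f$, but not on the parameters $\sigma$ and $K$ chosen next.

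\smallskip\noindent\emph{Step 2: the change of measure.}
Fix $\sigma\in(0,1)$ and $K\ge K_0$. At each step, write $\vth=a'+\hat\vth$, where $a'$ consists of the first $K$ rows. Let $x'=(u,a')$, so that $\Sigma'=\hat\vth^\top\hat\vth$. With an auxiliary independent $Z'\sim\mathcal N(0,I_r)$, put
\[
Z^\sigma=(\Sigma'+\sigma^2I)^{-1/2}(\hat\vth^\top Y+\sigma Z').
\]
Under $\bQ$, the sample used after step $\ell$ is drawn from the $(J,Y)$-marginal of the law with density proportional to $f_{\ell\delta}(J,\mu^\top Y,Y,Z^\sigma)$. This density is at most $C_f$. So Lemma~\ref{lem:tilted} applies, and by Gronwall's inequality $\sup_t|u^d_t|\le C_f$ with probability tending to one.

\smallskip\noindent\emph{Step 3: the other rows stay small.}
For $i>K$, the product $fg$ is a Lipschitz function of $Y_i$ with constant $C_f(|\vth_i|/\sigma+|\mu_i|)$. For any Lipschitz $G$, we have $|\E[Y_iG(Y_i)]|\le\operatorname{Lip}(G)$. So the conditional mean of the increment of $\vth_i$ is at most $C_f\delta(|\vth_i|/\sigma+|\mu_i|)$.

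By Burkholder's inequality, the supremum of the martingale part of each row has fourth moment at most $C_f\delta^2$. Since $d\delta^2\to0$, these suprema tend to zero uniformly in $i$, in probability. By Gronwall's inequality, with probability tending to one,
\begin{equation}\label{eq:deloc}
\sup_\ell\|\hat\vth_\ell\|_\infty\le\beta_K:=e^{C_f/\sigma}\Big(\sup_{i>K}|a_{0,i}|+1/K\Big).
\end{equation}
Note that $\beta_K\to0$ as $K\to\infty$.

\smallskip\noindent\emph{Step 4: identification of the drift.}
The vector $(\sum_{i>K}\mu_iY_i,Z^\sigma)$ is independent of $(J,Y_1,\ldots,Y_K)$ under the untilted law. Its covariance is $I+o(1)$, because $\mu^\top\vth=0$ and $\|\mu\|_\infty\to0$. Given \eqref{eq:deloc}, the coefficient of each $Y_i$ in it is at most $\beta_K/\sigma+o(1)$. By Lindeberg's theorem, for $K$ large and then $d$ large, it is within $\sigma$ of a standard Gaussian vector in the quadratic Wasserstein distance. Since $\hat\vth^\top Y=(\Sigma'+\sigma^2I)^{1/2}Z^\sigma-\sigma Z'$, we can couple it with $\omega\sim P$, keeping the same $J,Y_1,\ldots,Y_K$, so that
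\[
\E\big[|\mu^\top Y-\eta|^2+|Z^\sigma-Z|^2+|\vth^\top Y-\xi_{x'}|^2\big]\le C_f\sigma^2 .
\]

It follows that $H^{\ell+1}\le\E[f_{\ell\delta}\log f_{\ell\delta}]+C_f\sigma$. It also follows that the drifts of $u$ and $a'$ are within $C_f\sigma$ of those that \eqref{eq:controlled} prescribes at $x'$ for the control $f_{\ell\delta}P$. For the first $K$ rows, this holds in $\|\cdot\|$ uniformly in $K$, by Bessel's inequality. For $i>K$, both $a'_i$ and its prescribed drift vanish, because neither $f$ nor $\xi_{x'}$ depends on $Y_i$.

Choose $\sigma$ small and then $K$ large. Since always $H^\ell\le C_f$, we get the entropy bound in \eqref{eq:goal}. By Lemma~\ref{lem:tilted}, with probability tending to one, $x'$ is an $\eps$-solution for the control $fP$. In particular, $\sup_t|u^d_t|\le C$ with $C$ independent of $f$.

It remains to replace $fP$ by $\gamma$. If $\zeta$ is $C$-sub-Gaussian, then Cauchy--Schwarz and \eqref{eq:ent} give
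\[
\E\Big[\Big|f_t-\frac{d\gamma_t}{dP}\Big||\zeta|\Big]\le C\,\Big(\E\Big|f_t-\frac{d\gamma_t}{dP}\Big|\Big)^{1/2}\big(1+H_t+\E[f_t\log f_t]\big)^{1/2}.
\]
Apply this to $\zeta=|F|$, and to $\zeta=y\cdot Y$ for unit vectors $y$. By \eqref{eq:f}, $x'$ is a $C\sqrt\eps$-solution for $\gamma$. Lemma~\ref{lem:stable} and \eqref{eq:deloc} give $\sup_t\dist(x^d_t,x_t)\le C\eps^{1/4}+\beta_K$, which proves \eqref{eq:goal}.

\medskip\noindent\emph{The zero set.}
The upper bound for the whole path space shows that a free path exists. Since $|\E[Y_ig]|\le C|a_i|$, zero rows of a free path stay zero, and can be inserted or deleted at will. Two free paths whose initial states agree in $\cX$ can therefore be arranged to start from the same matrix. They then coincide by Lemma~\ref{lem:stable}.
\end{proof}

Because Theorem~\ref{thm:ldp} allows every initialization, it implies uniform bounds. Write $\bP_\Theta$ for the law of SGD started at $\Theta$.

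\begin{cor}\label{cor:uniform}
\begin{enumerate}
\item[(a)] Let $\mathcal K\subset\cX$ be compact and $\cF$ closed. If every controlled path in $\cF$ that starts in $\mathcal K$ costs more than $v$, then for large $d$ we have $\bP_\Theta(x^d\in\cF)\le e^{-v/\delta}$ whenever $x(\Theta)\in\mathcal K$.
\item[(b)] If an open set $\mathcal O$ contains a controlled path from $x_*$ of cost less than $v$, then $x_*$ has a neighborhood $B$ such that for large $d$ we have $\bP_\Theta(x^d\in\mathcal O)\ge e^{-v/\delta}$ whenever $x(\Theta)\in B$.
\end{enumerate}
\end{cor}

\begin{proof}
Otherwise, along a subsequence of dimensions, there are violating initializations whose states converge. The limit lies in $\mathcal K$ in case (a), and equals $x_*$ in case (b). This contradicts Theorem~\ref{thm:ldp} along that subsequence.
\end{proof}

\section{Universality of the rate function}\label{sec:univ}

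For a state with $R\succ0$, define
\[
A=aR^{-1/2},\qquad z=R^{-1/2}\xi_x,\qquad\hat g=R^{-1/2}g,\qquad\Psi^{(i)}=|A_i|^2,\qquad\Psi=\sum_i\Psi^{(i)}\le r .
\]
Differentiate $\Psi^{(i)}=a_i^\top R^{-1}a_i$ along \eqref{eq:controlled}. The terms with $\Lambda$ cancel, and we get
\begin{equation}\label{eq:Psi}
\begin{aligned}
\dot\Psi^{(i)}&=-\E_\gamma\big[2(A_i\cdot\hat g)(Y_i-A_i\cdot z)+c(A_i\cdot\hat g)^2\big],\\
\dot\Psi&=-\E_\gamma\big[2A\hat g\cdot(Y-Az)+c|A\hat g|^2\big].
\end{aligned}
\end{equation}

Let $H^\G$ be the entropy of the law of $(J,\eta,z)$ under $\gamma$, relative to the law of $(J,\eta,Z)$ under $P$. Give $(J,\eta,Z)$ the former law, and leave $Y$ untilted. This defines a control that produces the same $u$ with $a\equiv0$. Hence
\begin{equation}\label{eq:HG}
I_\G(u)\le\int_0^TH^\G_t\,dt .
\end{equation}

Our aim is to compare $H^\G$ with $H$. Let $B=A^\top A$, and let $\phi_\Gamma$ be the centered Gaussian density with covariance $\Gamma$. Under $P$, the conditional density of $z$ given $(J,\eta,Y)$ is $\phi_{I-B}(z-A^\top Y)$.

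\begin{lem}\label{lem:density}
Suppose that $\Psi\le1/4$, and let $\beta\in\ell^2$ satisfy $|\beta|\le K\sqrt\Psi$. For $z\in\R^r$, put $s=\sqrt\Psi(1+|z|)$. Then
\[
\log\frac{\E[e^{\beta\cdot Y}\phi_{I-B}(z-A^\top Y)]}{\phi_I(z)}\le\beta\cdot Az+\frac{|\beta|^2}2+C\min(s^2,s^3),
\]
where $C$ depends only on $K$, $r$ and $\nu$.
\end{lem}

\begin{proof}
Let $y=\beta+A(I-B)^{-1}z$ and $Q=\frac12Y^\top A(I-B)^{-1}A^\top Y\ge0$. The left side equals
\[
-\tfrac12\log\det(I-B)-\tfrac12z^\top\big((I-B)^{-1}-I\big)z+\log\E e^{y\cdot Y-Q}.
\]
The first two terms sum to at most $\frac12\Psi+C\Psi^2-\frac12|Az|^2$. Since $|y|\le Cs$ and $Q\ge0$, the third is at most $Cs^2$. As $|\beta\cdot Az|\le Cs^2$, this proves the claim for $s\ge1$.

For $s\le1$, use $e^t\le1+t+t^2/2+|t|^3e^{t\vee0}$ with $t=y\cdot Y-Q$. We have $\E Q\ge\Psi/2$, and each $L^p$ norm of $Q$ is $O(\Psi)$. Therefore
\[
\log\E e^{y\cdot Y-Q}\le\tfrac12|y|^2-\tfrac12\Psi+Cs^3 .
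\]
Finally, $|y|^2\le|\beta+Az|^2+Cs^4$. Adding the bounds gives the claim.
\end{proof}

\begin{prop}\label{prop:key}
Along a controlled path, at almost every time at which $R\succ0$, $\sup|\hat g|\le K$ and $\Psi\le1/4$, we have for every $\alpha\in[0,c/4]$,
\begin{equation}\label{eq:key}
H^\G+\alpha\dot\Psi\le H-\frac{\alpha c}2\,\E_\gamma|A\hat g|^2+C\Psi\big(H+\sqrt\Psi\big).
\end{equation}
The constant depends only on $K,c,r$ and $\nu$.
\end{prop}

\begin{proof}
Take $\beta=-2\alpha A\hat g$, which is a function of $(J,\eta,z)$. Let $\varphi(J,\eta,z)$ be bounded. Integrating over $Y$ at fixed $(J,\eta,z)$ and using Lemma~\ref{lem:density}, we find that
\[
\E\exp\Big(\varphi(J,\eta,z)+\beta\cdot(Y-Az)-\tfrac12|\beta|^2-C\min(s^2,s^3)\Big)\le\E e^{\varphi(J,\eta,Z)} .
\]
Apply the Donsker--Varadhan inequality to the exponent on the left, and take the supremum over $\varphi$. This gives
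\[
H^\G+\E_\gamma[\beta\cdot(Y-Az)]\le H+\tfrac12\E_\gamma|\beta|^2+C\,\E_\gamma\min(s^2,s^3).
\]
By \eqref{eq:Psi}, $\E_\gamma[\beta\cdot(Y-Az)]=\alpha\dot\Psi+\alpha c\,\E_\gamma|A\hat g|^2$. Also $\frac12|\beta|^2\le\frac12\alpha c|A\hat g|^2$.

For the last term, write $\min(s^2,s^3)=\Psi\zeta$ with $\zeta=(1+|z|)^2\min(1,s)$. Under $P$, the variable $|z|$ is $C$-sub-Gaussian. So for a small fixed $\lambda$, we have $\log\E e^{\lambda\zeta}\le\lambda\E[\zeta e^{\lambda\zeta}]\le C\sqrt\Psi$. Hence $\E_\gamma\zeta\le C(H+\sqrt\Psi)$.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:univ}}}]
Since $\Sigma_0=R_0\succ0$, Lemma~\ref{lem:stable} shows that $R_t\succ0$ along every controlled path. The bound is uniform over paths of cost at most one.

(a) The inequality holds by definition. If $\nu$ is Gaussian, then $z$ is standard Gaussian under $P$. So $H^\G\le H$ by data processing, and \eqref{eq:HG} gives equality.

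(b) Let $C$ be the constant in \eqref{eq:key} for paths of cost at most one. Choose $\bar\Psi\in(0,1/4]$ and then $\iota\in(0,1]$ such that
\[
CT\bar\Psi^{1/2}\le c/16,\qquad C\iota\le c/16,\qquad\iota\le c\bar\Psi/8 .
\]
Consider a controlled path of cost $v<\iota$. Let $T'$ be the first time that $\Psi=\bar\Psi$, or $T$ if there is no such time. Let $\Psi^*$ be the maximum of $\Psi$ on $[0,T']$, attained at $t^*$. Integrate \eqref{eq:key} with $\alpha=c/4$ on $[0,t^*]$ and with $\alpha=0$ on $[t^*,T']$. Since $\Psi_0=0$,
\[
\int_0^{T'}H^\G_t\,dt+\frac c4\Psi^*\le v+C\Psi^*\big(\iota+T\bar\Psi^{1/2}\big)\le v+\frac c8\Psi^* .
\]
Thus $\Psi^*\le8v/c<\bar\Psi$, and so $T'=T$. By \eqref{eq:HG}, $I_\G(u)\le v$.

(c) The closed sets $\cF_\eps=\{x:u\in\cF,\ \sup_t\|a_t\|_\infty\le\eps\}$ decrease to $\{x:u\in\cF,\ a\equiv0\}$. Since $\cJ$ is good, $\inf_{\cF_\eps}\cJ$ increases to $\inf_\cF I_\G$. For small $\eps$, the upper bound then shows that $\bP(x^d\in\cF_\eps)/\bP(u^d\in\cF)\to0$.
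\end{proof}

\section{Universality of the lifetime}\label{sec:life}

For a state $x$, define $\Delta(x)$ as before, using the law of $(\eta,\xi_x)$. By Lemma~\ref{lem:clt}, $\Delta$ is continuous on $\cX$, and $\Delta(\Theta)-\Delta(x(\Theta))\to0$ uniformly on bounded sets. Replacing the $Y_i$ by Gaussians one at a time gives
\begin{equation}\label{eq:Delta}
\Delta(x)\le C\sum_i|a_i|^3 .
\end{equation}
Cram\'er's theorem states that independent summands of a Gaussian variable are Gaussian. So if $\nu$ is not Gaussian, then $\Delta(x)=0$ only when $a=0$. In that case the compact sets
\[
D_\rho=\{x:|u-u_*|\le\rho,\ \Delta(x)\le\rho\}
\]
shrink to $x_*=(u_*,0)$ as $\rho\to0$.

Assume now the hypotheses of Theorem~\ref{thm:life}. They imply that $\E[gg^\top]\succ0$ at $x_*$, since $y\cdot g=0$ would make the $(y,y)$ entry of the first component of $F$ constant. They also imply that $R_*\succ0$, since $R_*y=0$ would make the same entry of $h(u_*)$ equal to $c\,\E(y\cdot g)^2>0$. We first derive a form of \eqref{eq:key} that is useful over long times.

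\begin{lem}\label{lem:contract}
There are $\lambda,\bar\Psi,C>0$ and a neighborhood of $x_*$ in $\cX$ in which controlled paths satisfy
\begin{align}
\dot\Psi&\le-\lambda\Psi+CH,\label{eq:contract}\\
H^\G+\alpha\dot\Psi&\le H+C\Psi H\qquad\text{if }\Psi\le\bar\Psi\text{ and }\alpha\in\{c/8,c/4\}.\label{eq:key2}
\end{align}
\end{lem}

\begin{proof}
Near $x_*$, we have $\E[\hat g\hat g^\top]\succeq2\lambda_0I$ for some $\lambda_0>0$. By \eqref{eq:ent},
\[
\E_\gamma|A\hat g|^2\ge\Psi(2\lambda_0-C\sqrt H)\ge\Psi(\lambda_0-CH).
\]
Inserting this in \eqref{eq:key} gives both claims when $\Psi\le\bar\Psi$, for $\bar\Psi$ small.

Closeness to $x_*$ controls only $\|a\|_\infty$, so we must also prove \eqref{eq:contract} when $\Psi>\bar\Psi$. Under $P$, the vectors $A^\top(Y-Az)=A^\top Y-Bz$ and $z$ are centered, uncorrelated, and independent of $(J,\eta)$. By Lindeberg's theorem, all their joint limit laws as $x\to x_*$ are Gaussian. Hence $\E[A\hat g\cdot(Y-Az)]\to0$. In a small enough neighborhood, \eqref{eq:Psi} and \eqref{eq:ent} therefore give $\dot\Psi\le-c\lambda_0\Psi+C\sqrt H$ whenever $\Psi>\bar\Psi$. It remains to use $C\sqrt H\le c\lambda_0\bar\Psi/2+C'H$.
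\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:life}}}]
We adapt the exit time argument of \cite{FW}. We write the proof for non-Gaussian $\nu$. If $\nu$ is Gaussian, then $\Delta=0$, and by rotation invariance the law of $u^d$ depends only on $u(\Theta_0)$. The same proof then applies with $a$ deleted throughout.

Take $\rho_0$ so small that Lemma~\ref{lem:contract} holds on $D_{2\rho_0}$, and that the Gaussian ODE attracts $\{|u-u_*|\le2\rho_0\}$ uniformly to $u_*$. We shrink it further below.

\medskip\noindent\emph{Step 1: properties of $V_\G$.}
Take $a=0$ and tilt $P$ by $e^{p\cdot F}$. By non-degeneracy and the implicit function theorem, every small velocity can be produced in this way at every $u$ near $u_*$, with bounded entropy. Moving along a segment at a fixed small speed, we can join any $u,u'$ near $u_*$ at cost $C|u-u'|$. So $V_\G$ is Lipschitz near zero, and $V_\G(\rho)\le C\rho$.

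By stability, there are $\rho'<\rho$ and $T'$ such that ODE solutions starting within $\rho'$ of $u_*$ stay within $\rho/2$, and are within $\rho'/2$ at time $T'$. By Corollary~\ref{cor:compact}, paths from the same ball with $a\equiv0$ and small enough cost stay at distance less than $\rho$, and are within $\rho'$ at time $T'$. Iterating shows that $V_\G(\rho)>0$.

\medskip\noindent\emph{Step 2: cheap paths return to $x_*$.}
For every $\eps>0$, there are $T_1,\iota>0$ such that every controlled path in $D_{2\rho_0}$, of duration $T_1$ and cost at most $\iota$, ends with $|u-u_*|<\eps$ and $\Psi<\eps$.

Indeed, $\Psi_t\le re^{-\lambda t}+C\iota$ by \eqref{eq:contract}. Choose $T_0$ so that the ODE brings $\{|u-u_*|\le2\rho_0\}$ within $\eps/2$ of $u_*$ at time $T_0$. As $T_1\to\infty$ and $\iota\to0$, Corollary~\ref{cor:compact} shows that the final segments of length $T_0$ accumulate only at free paths with $a\equiv0$. These solve the ODE.

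\medskip\noindent\emph{Step 3: the lower bound.}
Fix $\rho'<\rho$ and $0<v<V_\G(\rho')$. We claim that there is $T$ such that every controlled path in $D_{\rho'}$, of duration at least $T$ and cost at most $v$, ends with $|u-u_*|\vee\Delta<\rho'$.

Take $\eps$ small and $T=T_1\lceil v/\iota\rceil$. Some block of length $T_1$ has cost at most $\iota$. At its end, say at time $s$, we have $|u_s-u_*|<\eps$ and $\Psi_s<\eps$. From then on, \eqref{eq:contract} gives $\Psi\le\eps+Cv\le C\rho'$. For small $\rho_0$, this is at most $\bar\Psi$, and \eqref{eq:Delta} gives $\Delta\le C\rho'^{3/2}<\rho'$.

Let $\Psi^*$ be the maximum of $\Psi$ after time $s$. Integrate \eqref{eq:key2} with $\alpha=c/4$ until the maximum is attained, and with $\alpha=c/8$ afterwards. We get
\[
\int_{t\ge s}H^\G_t\,dt+\frac c8\Psi^*\le v+\frac c4\eps+Cv\Psi^* .
\]
For small $\rho_0$, we have $Cv\le c/8$. By \eqref{eq:HG} and Step 1, the final value of $u$ can thus be reached from $u_*$, with $a\equiv0$, at cost at most $v+C\eps<V_\G(\rho')$. This proves the claim.

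By Corollary~\ref{cor:uniform}(a), from any starting point, the probability that $x^d$ stays in $D_{\rho'}$ on $[0,T]$ and leaves it during $[T,2T]$ is at most $e^{-v/\delta}$. Choose $t_0$ with $|\bar u_t-u_*|<\frac12\min(\rho',\rho-\rho')$ for all $t\ge t_0$. By Theorem~\ref{thm:ldp}, $x^d\to(\bar u,0)$ in probability on $[0,t_0+2T]$. A union bound now shows that for every $v'<v$, with probability tending to one, SGD stays in $D_{\rho'}$ from time $t_0$ until step $e^{v'/\delta}$. Hence $\bP(\tau_\rho\ge e^{v'/\delta})\to1$.

\medskip\noindent\emph{Step 4: the upper bound.}
Fix $\rho'\in(\rho,\rho_0)$ and $v>V_\G(\rho')$. After a fixed time, and for large $d$, $\err_\ell<\rho$ implies $x(\Theta_\ell)\in D_{\rho'}$. By Step 1, some controlled path from $x_*$ reaches $\{|u-u_*|>\rho'\}$ in a time $T_2$, at cost less than $v$. Let $B$ be the neighborhood of $x_*$ given by Corollary~\ref{cor:uniform}(b).

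By Step 2 and Corollary~\ref{cor:uniform}(a), SGD started anywhere in $D_{\rho'}$ has either left $D_{\rho'}$ or entered $B$ by time $T_1$, with probability at least $1/2$. So in each period of length $T_1+T_2$, it leaves $D_{\rho'}$ with conditional probability at least $\frac12e^{-v/\delta}$. Hence $\bP(\tau_\rho\le e^{v'/\delta})\to1$ for every $v'>v$.

Letting $\rho'\to\rho$ in Steps 3 and 4 completes the proof.
\end{proof}

\section{Non-universality of large deviations}\label{sec:nonuniv}

\subsection{Only the Gaussian law is fully universal}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:rigid}}}]
We design the loss so that a localized state with $R=1$ is a fixed point, while the delocalized state with $R=1$ is not. Let $\xi_*=(Y_1+Z)/\sqrt2$. We claim that the three functionals
\[
f\mapsto\E[Y_1f(\xi_*)],\qquad f\mapsto\E[Zf(\xi_*)],\qquad f\mapsto\E[Zf(Z)]
\]
are linearly independent on $C_c^\infty(\R)$. Taking Fourier transforms, a linear relation would give
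\[
\alpha_1\chi'(t)+\alpha_2t\chi(t)+\alpha_3te^{-t^2/2}=0 .
\]
Multiply by $e^{t^2/2}$, and use $\chi(t)e^{t^2/2}=1+\kappa_q(it)^q/q!+O(t^{q+1})$. The coefficient of $t^{q-1}$ gives $\alpha_1=0$. That of $t^{q+1}$ then gives $\alpha_2=0$, and so $\alpha_3=0$.

We can therefore choose $f\in C_c^\infty$ with $|f|\le1/2$ on which the first and third functionals vanish and the second is positive. Let $\Lambda=0$, let $J$ be a uniform sign, and define $\psi$ by
\[
g(\xi;J)=\sigma\big(f(\xi)+J\sqrt{1-f(\xi)^2}\big),\qquad\sigma=\tfrac2c\,\E[\xi_*f(\xi_*)]>0 .
\]
Averaging over $J$ turns $g$ into $\sigma f$ and $g^2$ into $\sigma^2$. Hence $h(1)=c\sigma^2\ne0$, and \eqref{eq:ent} shows that the constant path has $I_\G\ge T/C$. On the other hand, the state with $R=1$ and a single non-zero row $a_1=1/\sqrt2$ is a fixed point of the free dynamics.

It remains to reach this state at finite cost while keeping $R=1$. The function $g$ has the sign of $J$, and $|g|$ is bounded above and away from zero. So for each $a_1\in[0,1/\sqrt2]$, the vector $(cg^2-2\xi_xg,\,-Y_1g)$ charges all four open quadrants, as one sees by taking $|Z|$ large. Some exponential tilt therefore gives it mean zero. By the implicit function theorem and compactness, there is $\eps>0$ and a continuous family of such tilts giving it mean $(0,\eps)$. They depend only on $(J,Y_1,Z)$, so the other rows stay zero. Use these tilts until $a_1=1/\sqrt2$, and no control afterwards.
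\end{proof}

\subsection{Spontaneous localization at a local minimum}
We now assume the hypotheses of Theorem~\ref{thm:reverse}. In this subsection, constants do not depend on $c\le1$. Put $e=(W(u)-W(u^\circ))^{1/2}$. Near $u^\circ$, it is comparable to both $|u-u^\circ|$ and $|\nabla W|$.

\begin{lem}\label{lem:drifts}
In a neighborhood of $(u^\circ,0)$ in $\cX$ that does not depend on $c$, controlled paths satisfy
\begin{align}
\dot e&\le-\lambda e+C\Big(c+\sum_i|a_i|^q+\sqrt H\Big),\label{eq:e}\\
\dot\Psi^{(i)}&\le\Psi^{(i)}\big(C\|a\|_\infty^{q-2}-\lambda c\big)+C\sqrt{\Psi^{(i)}H}.\label{eq:row}
\end{align}
If $a_1$ is the only non-zero row, then its free velocity is
\begin{equation}\label{eq:single}
\nabla U(a_1)+O\big(e|a_1|+|a_1|^q\big).
\end{equation}
For small $c$, the Gaussian ODE is a strict contraction on a fixed neighborhood of $u^\circ$, in a suitable Euclidean norm. Its zero $u_*$ there has $e\le Cc$.
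\end{lem}

\begin{proof}
By Gaussian integration by parts, $2\nabla_RW=\E[\nabla_1g]+2\Lambda I$, and $h=h_0+c(\E[gg^\top],0,0)$ with
\[
h_0=-\big(2R\,\nabla_RW+2\nabla_RW\,R,\;\nabla_mW,\;\nabla_wW\big).
\]
Since $R^\circ\succ0$, the field $h_0$ is the image of $-\nabla W$ under a positive definite operator. So $\nabla W\cdot h_0\le-\lambda|\nabla W|^2$, and $h_0$ contracts near $u^\circ$ in the norm given by $\nabla^2W(u^\circ)$. The last claim follows by perturbation.

The first $q-1$ moments of $\nu$ are Gaussian. Replacing the $Y_i$ by Gaussians one at a time therefore changes the expectation of $F$, or of a derivative of $g$, by $O(\sum_i|a_i|^q)$. Together with \eqref{eq:ent}, this gives \eqref{eq:e}.

The cumulant expansion \cite[Proposition 3.1]{LP} states, for a law with cumulants $\kappa_j$, that
\[
\E[Y_1G(Y_1)]=\sum_{j<q}\frac{\kappa_{j+1}}{j!}\E G^{(j)}(Y_1)+O(\sup|G^{(q)}|).
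\]
In our case it gives
\[
\E[Y_ig]=\E[\nabla_1g]a_i+\epsilon_i,\qquad\epsilon_i=\frac{\kappa_q}{(q-1)!}\E[(a_i\cdot\nabla_1)^{q-1}g]+O(|a_i|^q).
\]
Since $\nabla_RW=O(e)$, this and the replacement estimate imply \eqref{eq:single}.

Integrating by parts in $Z$, we also get $\E[\xi_xg^\top]=R\,\E[\nabla_1g]+\sum_ja_j\epsilon_j^\top$. With $y=R^{-1}a_i$, the linear terms then cancel in
\[
\E[(A_i\cdot\hat g)(Y_i-A_i\cdot z)]=y\cdot\epsilon_i-\sum_j(y\cdot a_j)(y\cdot\epsilon_j)=O\big(\Psi^{(i)}\|a\|_\infty^{q-2}\big).
\]
Next, $\E[gg^\top]\succ0$ at $(u^\circ,0)$, since $v\cdot g=0$ would force $\E[(v\cdot\nabla_1)^4\psi]=0$. Finally, the integrand for $\dot\Psi^{(i)}$ in \eqref{eq:Psi} is $C|A_i|$-sub-Gaussian. So \eqref{eq:row} follows from \eqref{eq:ent}.
\end{proof}

The next two lemmas bound the barrier to localization from above and from below.

\begin{lem}\label{lem:escape}
There are $\rho_1,C>0$ such that for small $c$, and from each of $(u^\circ,0)$ and $(u_*,0)$, some controlled path of cost less than $Cc^{q/(q-2)}$ reaches $\{\Delta\ge2\rho_1\}$.
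\end{lem}

\begin{proof}
Let $v$ be a unit vector with $p=U(v)>0$. Put $s_0=(Kc)^{1/(q-2)}$, where $K$ is a large constant. Only the first row will be non-zero.

In the first stage, we impose $a_1(t)=cts_0v$ for $0\le t\le1/c$. At $(u^\circ,0)$, the vector $Y_1g$ has covariance $\E[gg^\top]\succ0$. So at nearby states, an exponential tilt in $Y_1g$ adds any small vector $\varphi$ to the velocity of $a_1$, with $H\le C|\varphi|^2$. The tilt depends smoothly on $(u,a_1,\varphi)$, and leaves the other rows at zero. Thus $u$ solves a smooth ODE.

By \eqref{eq:single}, the vector we need has $|\varphi|\le Cs_0(Kc+e)$. If $c$ is small in terms of $K$, then \eqref{eq:e} gives $\dot e\le-\lambda e/2+Cc$. Hence $e\le Cc$ throughout this stage, with $C$ independent of $K$. The cost is at most $C(Kcs_0)^2/c=C_Kc^{q/(q-2)}$.

In the second stage, the path is free. Let $s=|a_1|$ and $\pi=U(a_1/s)$, and let $s_1$ be a small constant. As long as $s$ increases, \eqref{eq:e} gives $e\le C(c+s^q)$, and so
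\[
\dot a_1=\nabla U(a_1)+O(cs+s^q).
\]
The polynomial $U$ is homogeneous of degree $q$, so its gradient flow does not decrease $\pi$. For $K$ large and $s_1$ small, while $\pi\ge p/2$ and $s_0\le s\le s_1$, we get
\[
\dot s\ge q\pi s^{q-1}-C(cs+s^q)\ge ps^{q-1},\qquad\dot\pi\ge-C(c+s^{q-1}).
\]
The total decrease of $\pi$ is therefore at most
\[
C\int_{s_0}^{s_1}(cs^{1-q}+1)\,ds\le C(1/K+s_1)<p/2 .
\]
So $s$ reaches $s_1$ in finite time, with $e\le C(c+s_1^q)$. By Cram\'er's theorem and compactness, $\Delta$ is then bounded below by a constant independent of $c$.
\end{proof}

\begin{lem}\label{lem:barrier}
Fix a small $\rho_2>0$. There are $\lambda_1,\lambda_2>0$ such that the following holds for small $c$. For $j=1,2$, let
\[
\cS_j=\Big\{x\text{ with $u$ near }u^\circ:\ e\le j\rho_2,\ \max_i\Psi^{(i)}\le j(\lambda_1c)^{2/(q-2)}\Big\}.
\]
Then every controlled path from $\cS_1$ of cost at most $\lambda_2c^{q/(q-2)}$ stays in the interior of $\cS_2$, and lies in the interior of $\cS_1$ at time $1/c$. Free paths from $\cS_1$ converge uniformly to $(u_*,0)$.
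\end{lem}

\begin{proof}
On $\cS_2$, we have $\|a\|_\infty^{q-2}\le C\lambda_1c$, and so $\sum_i|a_i|^q\le Cc$. For small $\lambda_1$, Young's inequality turns \eqref{eq:e} and \eqref{eq:row} into
\[
\frac d{dt}e^2\le-\lambda e^2+C(c^2+H),\qquad\dot\Psi^{(i)}\le-\lambda c\,\Psi^{(i)}+CH/c .
\]
Until it leaves $\cS_2$, a path of cost $v$ from $\cS_1$ therefore satisfies
\[
e_t^2\le\rho_2^2\exp(-\lambda t)+C(c^2+v),\qquad\Psi^{(i)}_t\le(\lambda_1c)^{2/(q-2)}\exp(-\lambda ct)+Cv/c .
\]
This gives the first claim for small $\lambda_2$. Along free paths, $\|a\|_\infty$ decays exponentially and $\dot u=h(u)+O(\|a\|_\infty)$. The contraction in Lemma~\ref{lem:drifts} gives the second claim.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:reverse}}}]
Fix $\rho<\rho_1$. Let $v_+=Cc^{q/(q-2)}$ and $v_-=\lambda_2c^{q/(q-2)}$ be the costs in Lemmas~\ref{lem:escape} and~\ref{lem:barrier}. Then $v_\pm/\delta\asymp c^{2/(q-2)}d$.

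\medskip\noindent\emph{Localization occurs.}
Lemma~\ref{lem:escape} and Theorem~\ref{thm:ldp} give the lower bound in (a), once $T$ exceeds the duration of the path.

By Corollary~\ref{cor:uniform}(b), there are also a time $T_c$ and a neighborhood $B$ of $(u_*,0)$ such that, from any state in $B$, SGD reaches $\{\Delta\ge\rho\}$ within $T_c/\delta$ steps with probability at least $e^{-v_+/\delta}$. Recall that $\bar u_t\to u_*$, and that the sets $D_\eps$ shrink to $(u_*,0)$. So for small $\eps$, after a fixed time, $\err_\ell\le\eps$ implies $x(\Theta_\ell)\in B$. Consider successive visits to $B$ that are at least $T_c/\delta$ steps apart. The number of such visits before $\tau_\rho$ is dominated by a geometric variable of mean $e^{v_+/\delta}$. Hence $N_{\eps,\rho}\le e^{2v_+/\delta}$ with probability tending to one.

\medskip\noindent\emph{It does not occur sooner.}
We have $|\bar u_t-u^\circ|\le Cc$ for all $t$. By \eqref{eq:Delta}, we can choose $\rho_2$ so that for small $c$ and large $d$, $x(\Theta_\ell)\in\cS_2$ implies $\err_\ell<\rho$. Apply Lemma~\ref{lem:barrier} and Corollary~\ref{cor:uniform}(a) to consecutive blocks of duration $1/c$. With probability at least $1-ne^{-v_-/\delta}$, SGD stays in $\cS_2$ for $n$ steps and starts each of the corresponding blocks in $\cS_1$. This gives the upper bound in (a).

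Now take $n=e^{v_-/(2\delta)}$. Group the blocks into periods of a fixed length, long enough that free paths from $\cS_1$ end in $D_{\eps/4}$. By Corollary~\ref{cor:uniform}(a), each period that starts in $\cS_1$ ends with $\err_\ell\le\eps$ with conditional probability at least $1/2$. There are of order $n\delta$ periods. So $N_{\eps,\rho}\ge e^{v_-/(3\delta)}$ with probability tending to one, which completes the proof of (b).

\medskip\noindent\emph{Gaussian data.}
In this case $\Delta=0$, and the free velocity of $u$ is $h(u)$ whatever $a$ is. So \eqref{eq:e} holds for all $a$, without the term $\sum_i|a_i|^q$. The last two paragraphs then apply with $\cS_j=\{e\le j\rho_2\}$, and with $v_-$ replaced by a small constant independent of $c$.
\end{proof}

\end{document}
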